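\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\title{\bf Honest posteriors under hidden confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal effects are weakly identified when the training environments barely
differ. A classical impossibility theorem implies that no posterior on
real-valued effects can then guarantee the coverage of its equal-tailed
intervals. We show that a prior giving mass to infinite effects can. Consider a
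linear model with Gaussian structural errors, invariant confounding, $p$
covariates and $p+1$ environments. We add to the usual improper prior a
multiple of surface measure on the set where identification fails. Every
equal-tailed credible interval of level at least one half, for a causal
contrast or for the average response in an unlabeled test sample, becomes a
confidence interval of the same level. This holds in finite samples and at
every strength of identification, with a weight that does not depend on $p$.
When the covariance is known we find the smallest valid weight. For any larger
number of environments we prove that a data-independent prior with the same
guarantee exists. Under Gaussian mean shifts the posterior also yields
prediction bands with a finite-sample conditional PAC guarantee, and its
intervals for causal contrasts are asymptotically efficient at identified
parameters when the dimension and the number of environments are fixed.
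\end{abstract}

\section{Introduction}

Prediction rules are often trained in some populations and used in another. If
hidden variables act on both the covariates $X\in\R^p$ and the response
$Y\in\R$, a shift of the covariates also changes the law of $Y$ given $X$.
Several training environments help, because their differences separate causal
from confounded association. This idea goes back to instrumental variables (IV)
and has been developed through invariance by Peters et al.\ (2016) and
Rothenh\"ausler et al.\ (2019, 2021). Generative Invariance (GI; Garc\'ia
Meixide and R\'ios Insua, 2024) combines it with unlabeled test covariates to
recover the conditional law in the new population.

Garc\'ia Meixide and R\'ios Insua (2025) give a Bayesian version of GI, in
which one posterior serves for prediction and for causal discovery. A covariate
is declared a parent of $Y$ when the posterior is nearly sure of the sign of
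its coefficient. They stress that identifiability comes in degrees, and argue
that a prior can cushion its gradual loss. Their theorems, however, are
asymptotic and concern a fixed identified parameter. This leaves a basic
question. Is there a prior whose posterior can be trusted wherever the truth
lies on the spectrum of identifiability?

Call an interval \emph{honest} if its coverage is at least nominal at every
parameter value. For posteriors on real-valued effects the answer is negative.
If all training environments have the same covariate mean, every slope is
compatible with the same law of the data. An interval that is almost surely
bounded therefore has worst-case coverage zero, and excluding exactly equal
means does not help (Gleser and Hwang, 1987; Dufour, 1997). This applies to
equal-tailed intervals from the Bayesian GI posterior. It applies equally to
Jeffreys and diffuse priors for IV models (Chao and Phillips, 1998; Kleibergen
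and Zivot, 2003), to random-effects priors (Chamberlain and Imbens, 2004;
Koles\'ar, 2018), and to priors flat on the concentration parameter (Giannone
et al., working paper), whatever their asymptotic merits. Honest frequentist
sets exist and are sometimes unbounded (Anderson and Rubin, 1949; Fieller,
1954; Guggenberger et al., 2012), but they do not supply a posterior. The
closest Bayesian result is that of M\"uller and Norets (2016). Under regularity
conditions they prove that a prior inducing coverage exists for a given level
and a given credible set rule, and they compute such priors numerically.

We show that the answer becomes positive when the prior may charge the boundary
of the model, where the effect is infinite. With $p+1$ environments, the
minimum needed for identification from means, the prior is explicit. It is a
flat prior plus a constant multiple of surface measure on the singular
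matrices. One posterior then gives honest intervals for all causal contrasts,
at all levels from one half upwards, in every dimension and with unknown
covariance (Theorem~\ref{t:main}). Theorem~\ref{t:any} gives the same guarantee
for any number of environments, with constants that are far from practical. The
posterior sign rule thus becomes a finite-sample test of causal parenthood.
Under Gaussian mean shifts we also prove asymptotic efficiency
(Theorem~\ref{t:asym}) and find the exact boundary weight needed when the
covariance is known (Theorem~\ref{t:sharp}). For those shifts,
Theorem~\ref{t:pac} settles the question on probably approximately correct
(PAC) prediction that closes Garc\'ia Meixide and R\'ios Insua (2025). To our
knowledge, no earlier prior was known to give intervals that are both honest in
finite samples and asymptotically efficient, even for one covariate.

The new step is geometric. By Cramer's rule a causal coefficient is a ratio of
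determinants, and a flat posterior can be overconfident because the denominator
may change sign. The Gaussian isoperimetric inequality bounds the probability
of that change by a perimeter, which is exactly the marginal likelihood of our
boundary component. Several other ingredients are borrowed.
Lemma~\ref{l:samp} adapts the bounding argument of Guggenberger et al.\ (2012).
Surface measures were used as priors on nested models by Kleibergen (2004), and
uniform priors on first-stage directions by Chamberlain (2007). Leaving some
confidence unassigned to any bounded set is familiar from Fieller's problem
(Schweder and Hjort, 2016).

\section{Method}

We observe $(X_{ei},Y_{ei})$, $i=1,\dots,n_e$, in training environments
$e=1,\dots,E$. In the test environment $e=0$ we observe only $n_0\ge1$
covariate vectors. Put
\[
N=n_1+\dots+n_E,\qquad k=E-1,\qquad m=N-E-p,
\]
and assume throughout that $E\ge p+1$ and $m\ge1$. Stars mark true values.

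\begin{ass}[Invariant confounding]\label{a:inv}
In all environments,
\[
Y_{ei}=a_*+\gamma_*^\top X_{ei}+\varepsilon_{ei},\qquad
X_{ei}=V_{ei}+\kappa\,\varepsilon_{ei},
\]
where $\kappa\in\R^p$ and the $\varepsilon_{ei}$ are i.i.d.\ $N(0,\sigma^2)$
with $\sigma>0$. The array $(V_{ei})$ is independent of the errors and has a
joint Lebesgue density.
\end{ass}

The array $(V_{ei})$ may be non-Gaussian and dependent, and no identification
condition is imposed. Gaussian models with inner-product invariance are
included. If $(X,\varepsilon)$ is nondegenerate normal in each environment with
$\E\varepsilon=0$, $\operatorname{Var}\varepsilon=\sigma^2$ and
$\operatorname{Cov}(X,\varepsilon)=K_*$, take $\kappa=K_*/\sigma^2$. The means
and covariances of $X$ may then vary freely across environments.

We compute the posterior from the smaller working model
\begin{equation}\label{e:work}
(X_{ei},Y_{ei})\sim N_{p+1}\big((\mu_e,\ a+\gamma^\top\mu_e),\ \Omega\big),
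\quad\text{independently}.
\end{equation}
Write $\Sigma=\Omega_{XX}$, $\beta=\Sigma^{-1}\Omega_{XY}$ and
$\sigma_Y^2=\Omega_{YY}-\beta^\top\Sigma\beta$. This is the Bayesian GI
likelihood with a common $\Sigma$ and confounding coefficient $\beta-\gamma$.
Some results require it to be correct.

\begin{ass}[Gaussian mean shifts]\label{a:gauss}
Model \eqref{e:work} holds for $e=0,\dots,E$ with $\Omega_*\succ0$ and
arbitrary $a_*,\gamma_*,\mu_0,\dots,\mu_E$.
\end{ass}

Assumption~\ref{a:gauss} implies Assumption~\ref{a:inv}, by regressing $X$ on
$\varepsilon$.

Let $(\bar X,\bar Y)$ be the training average and $W$ the within-environment
scatter matrix of $(X,Y)$, which is almost surely positive definite. Fix an
orthonormal basis of the vectors in $\R^N$ that are constant within
environments and sum to zero. Applying it to the $N\times(p+1)$ data matrix
gives the between-environment contrasts $A=[A_X,A_Y]\in\R^{k\times(p+1)}$.
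Under \eqref{e:work} the rows of $A$ are independent with covariance $\Omega$,
and
\[
\E A=UM,\qquad U\in\R^{k\times p},\quad U^\top U=I,\qquad
M=[M_X,M_Y]\in\R^{p\times(p+1)}.
\]
The slope is identified when $\det M_X\neq0$, and then $\gamma=M_X^{-1}M_Y$.

Our improper prior $\pi_{\nu,w}$ has two constants, $\nu>0$ and $w\ge0$. It is
uniform on $U$ and flat on $M_Y$, on $\mu_0$ and on the mean of
$(\bar X,\bar Y)$. Writing $M_X=L\Sigma^{1/2}$, it gives $(\Omega,L)$ the
measure
\begin{equation}\label{e:prior}
(\det\Omega)^{(N-\nu-3p-3)/2}\,d\Omega\ \times\
(\det\Sigma)^{p/2}\big\{dL+\sqrt{2\pi}\,w\,\mathcal H(dL)\big\}.
\end{equation}
Here $\mathcal H$ is $(p^2-1)$-dimensional Hausdorff measure on
$\{\det L=0\}$. The term with $dL$ is Lebesgue measure in $M_X$. When $E=p+1$
and $\nu=m$, the factor in $\Omega$ is the Jeffreys prior
$(\det\Omega)^{-(p+2)/2}$.

As $M_X$ crosses a generic singular matrix, $\gamma$ escapes along a line and
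returns from its other end. We count each singular matrix twice, once for each
side, and split its mass equally. On this boundary component every target
below is accordingly $+\infty$ or $-\infty$, each with probability one half.

We condition on the training data and on the test average $\bar X_0$. For
$w=0$ the posterior, denoted $\Pi^0$ with expectation $\E^0$, is as follows
(Supplement~B). With $W_U=W+A^\top(I-UU^\top)A$,
\begin{equation}\label{e:post}
\begin{gathered}
U\text{ has density}\propto(\det W_U)^{-(\nu+p)/2},\qquad
\Omega\mid U\sim\text{Inv-Wishart}(W_U,\nu+p),\\
M=U^\top A+G,\quad\text{the rows of $G$ being i.i.d.\ }N(0,\Omega)
\text{ given }(U,\Omega).
\end{gathered}
\end{equation}
By a \emph{target} we mean one of the following quantities $\psi$, with fixed
$c\ne0$ and $x$ in $\R^p$.
\begin{center}
\begin{tabular}{lllll}
\toprule
 & $\psi$ & $x_\psi$ & $y_\psi$ & $\tau^2$\\
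\midrule
causal contrast & $c^\top\gamma$ & $c$ & $0$ & $0$\\
interventional mean & $a+\gamma^\top x$ & $x-\bar X$ & $\bar Y$ & $1/N$\\
average test response & $\bar Y_0$ & $\bar X_0-\bar X$ & $\bar Y$ & $1/N+1/n_0$\\
\bottomrule
\end{tabular}
\end{center}
For $n_0=1$ the last target is a single unseen response. Under $\Pi^0$ all
three have the form
\begin{equation}\label{e:target}
\psi=y_\psi+\gamma^\top x_\psi+\tau\,(g_Y-\gamma^\top g_X),\qquad
g\mid U,\Omega,M\sim N(0,\Omega).
\end{equation}

Let $\varphi_{p^2}$ be the standard normal density on $\R^{p\times p}$, and put
\[
j(L_0)=\sqrt{2\pi}\int\varphi_{p^2}(L-L_0)\,\mathcal H(dL),\qquad
J=\E^0\,j(U^\top A_X\Sigma^{-1/2}).
\]
The posterior odds of the boundary are $wJ$, and $J\le p^2$ by
Lemma~\ref{l:iso}. Hence the posterior is proper, and the law of a target is
\[
\Pi=\frac{\Pi^0+\frac12wJ(\delta_{-\infty}+\delta_{+\infty})}{1+wJ}.
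\]
Its equal-tailed credible interval $C_\alpha$ consists of the real $t$ for which
both $\Pi(\psi\le t)$ and $\Pi(\psi\ge t)$ are at least $\alpha/2$. With
$\tail(t)=2\min\{\Pi^0(\psi\le t),\Pi^0(\psi\ge t)\}$, this reads
\begin{equation}\label{e:int}
C_\alpha=\{t\in\R:\ \tail(t)+(1-\alpha)wJ\ge\alpha\}.
\end{equation}
So $C_\alpha$ is the $\Pi^0$-interval with $\alpha$ replaced by
$\alpha-(1-\alpha)wJ$. It is the whole line when that number is not positive.

\subsection{Causal discovery under hidden confounding}

Let $\psi_*$ be the true or realized value of the target. All proofs are in
Supplement~A.

\begin{thm}[Finite-sample coverage]\label{t:main}
Let Assumption~\ref{a:inv} hold with $E=p+1$. If $0<\nu\le m$ and
$w\ge1/(1-\alpha)$, then for each target
\begin{equation}\label{e:cover}
\PP(\psi_*\in C_\alpha)\ge1-\alpha .
\end{equation}
In particular, the prior $\pi_{m,2}$ satisfies \eqref{e:cover} for every $p$,
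every target and every $\alpha\in(0,1/2]$.
\end{thm}

With more environments one may merge them into $p+1$ groups fixed in advance.
This preserves Assumption~\ref{a:inv}, so Theorem~\ref{t:main} applies, but
merging can lose information. The next result avoids it.

\begin{thm}[Any number of environments]\label{t:any}
For every $p$, $E\ge p+1$ and $m\ge1$ there are $\nu\in(0,m]$ and $w\ge2$,
depending only on $(p,E,m)$, such that \eqref{e:cover} holds under
Assumption~\ref{a:inv} for every target and every $\alpha\in(0,1/2]$. For
$m\ge m_0(p,E)$ one may take
\begin{equation}\label{e:choice}
\nu=m-\frac{m}{\log m},\qquad w=\exp\{(\log m)^9\}.
\end{equation}
\end{thm}

Declare $\gamma^i$ positive if $\Pi(\gamma^i\le0)<\alpha/2$, and negative if
$\Pi(\gamma^i\ge0)<\alpha/2$. A false declaration implies
$\gamma_*^i\notin C_\alpha$, which gives the following.

\begin{cor}[Posterior sign rule]
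Under the conditions of either theorem, the probability of declaring a sign
that $\gamma_*^i$ does not have is at most $\alpha$. This includes the case
$\gamma^i_*=0$. If the rule is run at level $\alpha/p$, the selected set
$\hat{\mathcal S}$ satisfies
$\PP(\hat{\mathcal S}\subseteq\{i:\gamma_*^i\ne0\})\ge1-\alpha$.
\end{cor}

\subsection{Asymptotics}

Honesty alone could be achieved by always reporting the whole line. We now
show that our priors lose nothing to first order at identified parameters. Let
$\hat\gamma=(A_X^\top A_X)^{-1}A_X^\top A_Y$ be the IV estimator with the
environment as instrument, and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

We also treat the GI prediction of one test response from the whole test
sample. Its predictive posterior is the law of
\begin{equation}\label{e:indiv}
Y_{01}=\bar Y_0+\beta^\top(X_{01}-\bar X_0)+\sigma_Y\sqrt{1-1/n_0}\;\zeta,
\end{equation}
where $(\bar Y_0,\beta,\sigma_Y)$ is a posterior draw and $\zeta$ is an
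independent standard normal variable. Formula \eqref{e:int} holds for it too.

\begin{thm}[Efficiency and uniform calibration]\label{t:asym}
Let Assumption~\ref{a:gauss} hold. Fix $p$, $E$ and $\alpha\in(0,1)$, and let
$N\to\infty$ with $\nu/N\to1$.
\begin{enumerate}
\item[(a)] Fix the parameters and suppose that $n_e/N\to\pi_e>0$. Let
$\Sigma_B$ be the covariance matrix of $\mu_1,\dots,\mu_E$ under the weights
$\pi_e$, and suppose that $\Sigma_B\succ0$. If $\log(1+w)=o(N)$, then $wJ\to0$
in probability, and the endpoints of $C_\alpha$ for $c^\top\gamma$ are
\[
c^\top\hat\gamma\pm z_\alpha\,\sigma\sqrt{c^\top\Sigma_B^{-1}c/N}
+o_\PP(N^{-1/2}).
\]
\item[(b)] If $w\ge\exp\{(\log N)^2\}$, the interval for \eqref{e:indiv}
satisfies
\[
\liminf_{N\to\infty}\ \inf\ \PP(Y_{01}\in C_\alpha)\ge1-\alpha .
\]
The infimum is over all parameters, identified or not, and over all
$n_0,\dots,n_E$ with the given $N$.
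\end{enumerate}
\end{thm}

The matrix $\sigma^2\Sigma_B^{-1}$ is the classical efficiency bound for
$\gamma$ in model \eqref{e:work}. Part (a) applies to $\pi_{m,2}$, and both
parts apply to the choice \eqref{e:choice}.

\subsection{The spectrum of identifiability}

The boundary mass $wJ/(1+wJ)$ measures how close the data place us to a loss
of identification. Writing $s_{\min}$ for the smallest singular value,
Lemma~\ref{l:iso} gives
\begin{equation}\label{e:jupper}
j(L_0)\le2p^2\exp\{-(s_{\min}(L_0)-2\sqrt p)_+^2/8\}.
\end{equation}
For fixed $w$, the correction therefore fades quickly once the smallest
singular value of the standardized first stage rises above the size of the
noise. With a known covariance we can say exactly how much boundary mass is
needed.

\begin{thm}[The smallest honest weight]\label{t:sharp}
Let $E=p+1$ and $\alpha\in(0,1)$. Fix $\Omega_*$ and replace the prior on
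$\Omega$ by the point mass at $\Omega_*$. Then \eqref{e:cover} holds for all
targets and all parameters in Assumption~\ref{a:gauss} with this covariance if
and only if
\[
w\ \ge\ w_\alpha:=\frac{\alpha}{1-\alpha}\,e^{z_\alpha^2/2}.
\]
\end{thm}

The threshold does not depend on the dimension, the sample sizes or
$\Omega_*$. For example, $w_{0.05}\approx0.359$.

\section{Results}

We work out the case of one covariate in closed form, and then turn to
conditional prediction.

\subsection{Single covariate example}

Let $p=1$, $E=2$ and $\nu=m$. Without the boundary component the sign rule has
no error control. Take $Y=\varepsilon$ and $X=\varepsilon+\delta V'$ in both
environments, with $\varepsilon,V'$ independent standard normal, so that
$\gamma_*=0$. The posterior \eqref{e:post} is equivariant under linear maps of
$(X,Y)$. Thus $\gamma=M_\varepsilon/(M_\varepsilon+\delta M_{V'})$, where the
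posterior of $(M_\varepsilon,M_{V'})$ does not depend on $\delta$. As
$\delta\to0$ the posterior of $\gamma$ concentrates at $1$. With $w=0$, the
probability of declaring $X$ a parent therefore tends to one.

Here $j(L_0)=e^{-L_0^2/2}$ and $\Sigma=W_{XX}/\chi^2_m$, so
\[
J=(1-R^2)^{m/2},
\]
where $R^2$ is the share of the variation of $X$ explained by the environment.
For large $N$ this is close to $e^{-\mathsf F/2}$, with $\mathsf F$ the
first-stage $F$ statistic. For $w=2$ and $\alpha=0.05$ this limit gives the
following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\mathsf F$ & 5 & 10 & 15 & 20\\
\midrule
posterior mass at infinity & 0.141 & 0.013 & 0.0011 & 0.0001\\
$\alpha-(1-\alpha)wJ$ & negative & 0.037 & 0.049 & 0.050\\
\bottomrule
\end{tabular}
\end{center}
The interval is bounded when $\mathsf F>7.28$. With known covariance and
$w=w_{0.05}$, it is bounded when $\mathsf F>3.84$, exactly as Fieller's set is.

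\subsection{Conditional prediction in the test environment}

Let $\hat\beta=W_{XX}^{-1}W_{XY}$, and let $\chi^2_n(u)$ be the $u$-quantile of
$\chi^2_n$. For $\alpha,\delta\in(0,1)$ put
\begin{align*}
\bar\sigma^2&=(W_{YY}-\hat\beta^\top W_{XX}\hat\beta)/\chi^2_m(\delta/3),\\
h(x)^2&=\chi^2_{p+1}(1-\delta/3)
\{1/n_0+(x-\bar X_0)^\top W_{XX}^{-1}(x-\bar X_0)\}.
\end{align*}
With $C_{\delta/3}$ the credible interval for $\bar Y_0$, define the band
\[
\hat C(x)=C_{\delta/3}+\hat\beta^\top(x-\bar X_0)
+\bar\sigma\{z_\alpha+h(x)\}\,[-1,1].
\]

\begin{thm}[Conditional PAC guarantee]\label{t:pac}
Let Assumption~\ref{a:gauss} hold. Use the prior of Theorem~\ref{t:any}, or
$\pi_{m,2}$ if $E=p+1$. Let $(X,Y)$ be a new unit from the test environment.
With probability at least $1-\delta$ over the observed data,
\[
\PP\{Y\in\hat C(x)\mid X=x,\ \text{data}\}\ge1-\alpha
\qquad\text{for all }x\in\R^p .
\]
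If the conditions of Theorem~\ref{t:asym}(a) also hold and $n_0\to\infty$, then
for each $x$ the endpoints of $\hat C(x)$ converge in probability to the
$\alpha/2$ and $1-\alpha/2$ quantiles of $Y$ given $X=x$.
\end{thm}

\section{Discussion}

A prior can absorb weak identifiability in a strict frequentist sense, provided
that it lets the posterior reach infinite effects. One posterior then supports
valid tests of causal parenthood, valid intervals for effects, and valid
predictions of the average response in a new environment.

The guarantees have a price. The prior is improper and the posterior has no
mean. In the setting of Theorem~\ref{t:main}, Lemma~\ref{l:key} shows that the
interval for a contrast contains a subvector Anderson--Rubin set, so the gain
is a coherent posterior and not a shorter set. Our finite-sample results
concern two-sided, equal-tailed intervals, and they use Gaussian structural
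errors with a common $\kappa$.

Two questions remain open. The first is whether Theorem~\ref{t:any} can be made
efficient with moderate constants. Ours only establish existence when $E>p+1$.
The second is whether the interval for \eqref{e:indiv} is honest in finite
samples when $n_0>1$. For that interval we have proved uniform asymptotic
calibration only, and the finite-sample substitute is the band of
Theorem~\ref{t:pac}.

\appendix
\section*{Supplement A: theorem proofs}

Write $\bar\Phi=1-\Phi$. The Euclidean norm is $|\cdot|$ and the operator norm
is $\|\cdot\|$. For $x\ge0$ put
\[
T_\nu(x)=2\,\E\bar\Phi(x\chi_\nu).
\]
This function is convex and decreasing in $x$, and decreasing in $\nu$. If
$\xi\sim N(0,1)$ and $S^2\sim\chi^2_m$ are independent, then $T_m(|\xi|/S)$ is
uniform on $(0,1)$. Let $q=k-p$ and
\[
\hat\lambda=\min_{u\ne0}|A_Xu|^2/u^\top W_{XX}u .
\]
For a vector $v\neq0$ that is fixed given the data, \eqref{e:post} implies
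(Muirhead, 1982, Theorem 3.2.12)
\begin{equation}\label{e:chi}
v^\top W_Uv/v^\top\Omega v\ \big|\ U\ \sim\ \chi^2_\nu\quad\text{under }\Pi^0 .
\end{equation}

\subsection*{Proof of Theorem \ref{t:main}}

\begin{lem}\label{l:det}
Let $B$ be a square matrix and let $G$ have independent rows
$N(0,\tau_i^2\Omega)$, where $\Omega\succ0$ and $\tau_i\ge0$. Suppose that
$\det(B+G)\ne0$ almost surely, and that $Bv=\diag(\tau_i)\rho$ for some $v\ne0$
and some vector $\rho$. Then each sign of $\det(B+G)$ has probability at least
$\bar\Phi(|\rho|/\sqrt{v^\top\Omega v})$.
\end{lem}

\begin{proof}
Multiply $B+G$ on the right by an invertible matrix whose first column is $v$
and whose other columns are $\Omega$-orthogonal to $v$. The first column of the
product is $\diag(\tau_i)(\rho+\sqrt{v^\top\Omega v}\,z)$, where $z$ is
standard normal and independent of the other columns. Given those columns,
$\det(B+G)=d^\top(\rho+\sqrt{v^\top\Omega v}\,z)$ for a vector $d$ that is
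almost surely nonzero. The two signs have conditional probabilities
$\Phi\{\pm d^\top\rho/(|d|\sqrt{v^\top\Omega v})\}$.
\end{proof}

Now let $G$ be a standard Gaussian $p\times p$ matrix, and let $\theta(L_0)$ be
the probability of the less likely sign of $\det(L_0+G)$. The determinant is
affine in each entry. So almost surely there is exactly one value $t_{il}$ of
the entry $G_{il}$ that makes it vanish when the other entries are held fixed.
Let $\mathcal I=\varphi\circ\Phi^{-1}$, with $\varphi$ the standard normal
density.

\begin{lem}\label{l:iso}
For every $L_0$, inequality \eqref{e:jupper} holds and
\[
2\theta(L_0)\le\sqrt{2\pi}\,\mathcal I(\theta(L_0))\le j(L_0)
\le\sum_{i,l}\E e^{-t_{il}^2/2}\le p^2 .
\]
\end{lem}

\begin{proof}
The function $\mathcal I$ is concave and symmetric about $1/2$, with
$\mathcal I(0)=0$ and $\mathcal I(1/2)=(2\pi)^{-1/2}$. This gives the first
inequality.

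The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell,
1975; see Cianchi et al., 2011, for this form) concerns a measurable set of
standard Gaussian measure $u$. It says that the integral of the Gaussian
density over the essential boundary of the set, with respect to Hausdorff
measure of codimension one, is at least $\mathcal I(u)$. The essential boundary
of $\{\det L>0\}$ lies in $\{\det L=0\}$. Translating by $L_0$ gives the second
inequality.

Outside an $\mathcal H$-null set, $\{\det L=0\}$ is smooth with a unit normal
$n=(n_{il})$. Insert $1=\sum n_{il}^2$ in the definition of $j$. The projection
that deletes entry $(i,l)$ has Jacobian $|n_{il}|$ on this surface, so the area
formula gives
\begin{equation}\label{e:area}
j(L_0)=\sum_{i,l}\E\big[|n_{il}|\,e^{-t_{il}^2/2}\big].
\end{equation}
In each term the normal is evaluated at the singular matrix determined by
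$t_{il}$. The last two inequalities follow.

Finally, $|t_{il}|\ge s_{\min}(L_0)-\|G'\|$, where $G'$ is $G$ with entry
$(i,l)$ set to zero. Jensen's inequality gives
$\E\|G'\|\le\E\|G\|\le2\sqrt p$, and Gaussian concentration gives
$\PP(\|G'\|>2\sqrt p+u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking
$u=(s_{\min}(L_0)-2\sqrt p)_+/2$ proves \eqref{e:jupper}.
\end{proof}

The next lemma holds for every dataset with $W\succ0$.

\begin{lem}\label{l:key}
(i) $J\ge T_\nu(\hat\lambda^{1/2})$.

(ii) Let $v\ne0$ and $\rho_0$ satisfy $(x_\psi^\top,\,t-y_\psi)\,v=\tau\rho_0$,
and put $\rho_U=(U^\top Av,\rho_0)\in\R^{p+1}$. Then
\[
\tail(t)+J\ \ge\ T_\nu\Big(\E^0|\rho_U|\big/\sqrt{v^\top Wv}\Big).
\]
\end{lem}

\begin{proof}
Condition on $(U,\Omega)$ and let $\theta=\theta(U^\top A_X\Sigma^{-1/2})$.
This is the probability of the less likely sign of $\det M_X$. By
Lemma~\ref{l:iso}, $J\ge2\E^0\theta$.

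(i) Let $u$ attain $\hat\lambda$. Lemma~\ref{l:det} gives
$\theta\ge\bar\Phi(|A_Xu|/\sqrt{u^\top\Sigma u})$. Average this using
\eqref{e:chi} with $v=(u,0)$, and use $W_U\succeq W$.

(ii) By \eqref{e:target} and the Schur complement formula,
\[
D_t:=\det\begin{pmatrix}M_X&M_Y\\
(x_\psi-\tau g_X)^\top&t-y_\psi-\tau g_Y\end{pmatrix}
=(t-\psi)\det M_X .
\]
This is almost surely nonzero, since $\psi$ has a density. By
Lemma~\ref{l:det}, each sign of $D_t$ has probability at least
$\bar\Phi(|\rho_U|/\sqrt{v^\top\Omega v})$. The factor $\det M_X$ has one fixed
sign except with probability $\theta$. Therefore
\begin{equation}\label{e:cond}
\min\{\Pi^0(\psi\le t\mid U,\Omega),\ \Pi^0(\psi\ge t\mid U,\Omega)\}+\theta
\ \ge\ \bar\Phi\big(|\rho_U|/\sqrt{v^\top\Omega v}\big).
\end{equation}
Double this and average, using \eqref{e:chi} and $W_U\succeq W$. We obtain
$\tail(t)+J\ge\E^0T_\nu(|\rho_U|/\sqrt{v^\top Wv})$. Jensen's inequality
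completes the proof.
\end{proof}

The vector $v$ in (ii) is used only in the analysis, so it may depend on the
true parameters. Under Assumption~\ref{a:inv}, let $F\in\R^{k\times p}$ and
$\eta\in\R^k$ be the between-environment contrasts of $V$ and of
$\varepsilon/\sigma$. Let $F'$ and $\eta'$ be their $N-E$ orthonormal
within-environment contrasts. Both $F$ and $F'$ have rank $p$ almost surely.
Inspection of the three targets shows that
\begin{equation}\label{e:truth}
\psi_*=y_\psi+\gamma_*^\top x_\psi+\tau\sigma\eta_0,\qquad
x_\psi=f+\tau\sigma\eta_0\,\kappa .
\end{equation}
Here $f$ is $c$, $x-\bar V$ or $\bar V_0-\bar V$, and $\tau\sigma\eta_0$ is
$0$, $-\bar\varepsilon$ or $\bar\varepsilon_0-\bar\varepsilon$, respectively.
When $\tau=0$ we let $\eta_0$ be an auxiliary standard normal variable. Given
$V$, the vector $(\eta,\eta',\eta_0)$ is standard normal.

Let $\eta^\perp$ be the component of $\eta$ orthogonal to $\col F$, and let
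$S^2=\min_b|\eta'-F'b|^2$. For $b\in\R^p$ define $v_b\ne0$ by
\[
(x^\top,y)\,v_b=(y-\gamma_*^\top x)/\sigma-b^\top\{x-\kappa(y-\gamma_*^\top x)\}.
\]
Then
\begin{equation}\label{e:vb}
Av_b=\eta-Fb,\qquad v_b^\top Wv_b=|\eta'-F'b|^2,\qquad
(x_\psi^\top,\,\psi_*-y_\psi)\,v_b=\tau\eta_0-f^\top b .
\end{equation}

\begin{lem}\label{l:samp}
There is $\xi\sim N(0,1)$ such that $\xi$, $|\eta^\perp|^2\sim\chi^2_q$ and
$S^2\sim\chi^2_m$ are independent, and such that the following holds. For
$t=\psi_*$, the condition of Lemma~\ref{l:key}(ii) is met by some $v=v_b$ and
$\rho_0$ with
\[
v^\top Wv\ge S^2,\qquad |\rho_U|^2\le\xi^2+|\eta^\perp|^2,\qquad
|\rho_U|\le|\xi|+|U^\top\eta^\perp|\quad\text{for all }U .
\]
\end{lem}

\begin{proof}
Condition on $V$. Since $(f,\tau)\ne0$, the set
$\mathcal L=\{(Fb,u):f^\top b=\tau u\}$ is a hyperplane in
$\col F\times\R$. Let $n$ be its unit normal within that space, and put
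$\xi=n^\top(\eta,\eta_0)$. The three variables depend on orthogonal
projections of a standard normal vector, of ranks $1$, $q$ and $m$. This gives
their laws and their independence.

Let $(Fb,u)$ be the projection of $(\eta,\eta_0)$ on $\mathcal L$, and put
$\rho_0=\eta_0-u$. By \eqref{e:vb} the required condition holds,
$v_b^\top Wv_b\ge S^2$, and $(Av_b,\rho_0)=\xi n+(\eta^\perp,0)$. Applying the
contraction $\diag(U^\top,1)$ gives both bounds on $\rho_U$.
\end{proof}

When $(1-\alpha)w\ge1$, formula \eqref{e:int} and Lemmas~\ref{l:key}
and~\ref{l:samp} show that
\begin{equation}\label{e:miss}
\psi_*\notin C_\alpha\quad\Longrightarrow\quad T_\nu(\E^0|\rho_U|/S)<\alpha .
\end{equation}
If $E=p+1$, then $\eta^\perp=0$ and $|\rho_U|\le|\xi|$. Since $\nu\le m$,
noncoverage implies $T_m(|\xi|/S)<\alpha$. This event has probability $\alpha$.
\hfill$\square$

\subsection*{Proof of Theorem \ref{t:any}}

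In this proof $C$ and $c_1$ are positive constants that depend only on $(p,E)$
and may change from line to line. By Theorem~\ref{t:main} we may assume
$q\ge1$.

Let $Q\in\R^{k\times q}$ be an orthonormal basis of $(\col U)^\perp$, and put
\[
\Gamma=AW^{-1}A^\top,\qquad \Delta=\log\det(I+Q^\top\Gamma Q).
\]
Then $\det W_U=e^\Delta\det W$. Let $\lambda_1\ge\dots\ge\lambda_{p+1}$ be the
largest eigenvalues of $\Gamma$. Any others are zero. The Courant--Fischer
theorem for the quotient $|Av|^2/v^\top Wv$, together with \eqref{e:vb}, gives
\begin{equation}\label{e:eig}
\lambda_p\ge\hat\lambda,\qquad\lambda_{p+1}\le|\eta^\perp|^2/S^2 .
\end{equation}

\begin{lem}\label{l:U}
Let $m$ be large and $m/2\le\nu\le2m$. Put
$d_0=\lambda_{p+1}+C(\log m)/m$. Then $\E^0\Delta\le d_0$, and
$\Pi^0(\Delta\ge d)\le\exp\{-(\nu-q)(d-d_0)/2\}$ for all $d$.
\end{lem}

\begin{proof}
Let $G$ be a standard Gaussian $k\times q$ matrix. The column space of
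$(I+\Gamma)^{-1/2}G$ has a law $\mathcal M$ whose density with respect to the
uniform law is proportional to
$\det\{Q^\top(I+\Gamma)Q\}^{-k/2}=e^{-k\Delta/2}$ (Chikuse, 1990). So the
posterior of $\col Q$ is $\mathcal Z^{-1}e^{-(\nu-q)\Delta/2}\,d\mathcal M$ for
a normalizing constant $\mathcal Z$.

In the eigenbasis of $\Gamma$, split $G$ into its first $p$ rows $G_1$ and its
last $q$ rows $G_2$. With probability at least $c_1m^{-pq/2}$, we have
$\operatorname{tr}G_1^\top G_1\le1/m$ and $s_{\min}(G_2)\ge1$. On this event
\[
\Delta=\log\frac{\det G^\top G}{\det G^\top(I+\Gamma)^{-1}G}
\le\log\frac{(1+\lambda_{p+1})\det G^\top G}{\det G_2^\top G_2}
\le\lambda_{p+1}+\frac1m .
\]
Hence $\mathcal Z\ge e^{-(\nu-q)d_0/2}$, which gives the tail bound. The
Kullback--Leibler divergence of the posterior from $\mathcal M$ equals
$-\frac12(\nu-q)\E^0\Delta-\log\mathcal Z$. It is nonnegative, which gives the
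bound on the mean.
\end{proof}

Fix $\alpha\le1/2$, define $x$ by $T_\nu(x)=\alpha$, and let $y=1/(1+x^2)$. The
two probabilities below are the distribution functions at $y$ of
$\text{Beta}(\nu/2,1/2)$ and $\text{Beta}(m/2,(q+1)/2)$. Replacing the power of
$1-u$ in each density by one gives
\begin{equation}\label{e:beta}
T_\nu(x)\ge b_\nu\,y^{\nu/2},\qquad
\PP(\xi^2+|\eta^\perp|^2>x^2S^2)\le B_m\,y^{m/2}.
\end{equation}
Here $b_\nu=\{\frac\nu2\mathrm B(\frac\nu2,\frac12)\}^{-1}$ tends to $1$ as
$\nu\to0$ and has order $\nu^{-1/2}$ as $\nu\to\infty$, while
$B_m\le Cm^{(q-1)/2}$. Both bounds hold for every $x\ge0$. By \eqref{e:miss}
and Lemma~\ref{l:samp}, for $w\ge2$,
\begin{equation}\label{e:crude}
\PP(\psi_*\notin C_\alpha)\le\alpha\,(B_m/b_\nu)\,y^{(m-\nu)/2}.
\end{equation}

\emph{Any fixed $m$.} Take $w=2$, and take $\nu$ so small that $b_\nu\ge3/4$.
Then $\alpha\le1/2$ forces $y\le(2/3)^{2/\nu}$. For small enough $\nu$, the
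right side of \eqref{e:crude} is at most $\alpha$ for all $\alpha\le1/2$. This
proves the first assertion.

Now use \eqref{e:choice}, write $\ell=\log m$, and let $m$ be large. All bounds
below are uniform in $\alpha$, in the target and in the law of the data.

\emph{Case $mx^2\ge\ell^3$.} Here
$y^{(m-\nu)/2}\le(1+\ell^3/m)^{-m/(2\ell)}\le e^{-\ell^2/4}$ and
$B_m/b_\nu\le Cm^{q/2}$. So \eqref{e:crude} is again at most $\alpha$.

\emph{Case $mx^2<\ell^3$.} Since
$1/2\ge T_\nu(x)\ge1-x\sqrt{2\nu/\pi}$, we have $x\sqrt m\ge1/2$. By
\eqref{e:beta}, $\alpha\ge c_1m^{-1/2}e^{-\ell^3/2}$. Consider the event
\[
\mathcal G=\{|\eta^\perp|^2\le4\ell^3,\ S^2\ge m/4\}.
\]
Chernoff's bound gives
$\PP(\mathcal G^c)\le Ce^{-\ell^3}+e^{-c_1m}=o(\alpha/\ell)$.

If $m\hat\lambda\le\ell^9$, then Lemma~\ref{l:key}(i) and \eqref{e:beta} give
$wJ\ge c_1m^{-1/2}e^{\ell^9/2}\ge1$, and so $C_\alpha=\R$. We may therefore
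work on $\mathcal G\cap\{m\hat\lambda>\ell^9\}$.

Let $P$ project on the span of the top $p$ eigenvectors of $\Gamma$. By
concavity of the logarithm and \eqref{e:eig},
\[
\Delta\ge\log(1+\lambda_p\|PQ\|^2)\ge\|PQ\|^2\log(1+\lambda_p)
\ge\|PQ\|^2\ell^9/(2m).
\]
Lemma~\ref{l:U} and \eqref{e:eig} give $\E^0\Delta\le C\ell^3/m$, so
$\E^0\|PQ\|\le C\ell^{-3}$. The ranges of $P$ and $U$ have equal dimension, so
$\|(I-P)U\|=\|PQ\|$. Next let $u=\eta^\perp/|\eta^\perp|$. Since $u^\top F=0$,
\eqref{e:vb} gives
\[
\lambda_p|Pu|^2\le u^\top\Gamma u
=\sup_{v\ne0}\frac{(u^\top Av)^2}{v^\top Wv}=\frac{|\eta^\perp|^2}{S^2}.
\]
Thus $|Pu|\le4\ell^{-3}$, and
\[
\E^0|U^\top\eta^\perp|\le|\eta^\perp|\,(|Pu|+\E^0\|PQ\|)\le C\ell^{-3/2}.
\]
On $\mathcal G$ we have $xS\ge1/4$. By \eqref{e:miss} and Lemma~\ref{l:samp},
noncoverage on $\mathcal G$ implies $|\xi|>(1-C\ell^{-3/2})xS$. Hence
\begin{equation}\label{e:almost}
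\PP(\psi_*\notin C_\alpha)\le T_m\big((1-C\ell^{-3/2})x\big)+o(\alpha/\ell).
\end{equation}

For $n\in\{m,\nu\}$, we have $|\chi_n/\sqrt n-1|\le m^{-1/3}$ except with
probability $\exp(-c_1m^{1/3})$. Also
$\sqrt{2/\pi}\le\varphi(z)/\bar\Phi(z)\le1+z$ for $z\ge0$. The upper bound
yields $T_n(z/\sqrt n)=2\bar\Phi(z)\{1+O(m^{-1/4})\}$, uniformly for
$0\le z\le\ell^{3/2}$. With $z=x\sqrt m\ge1/2$, the lower bound then yields
\[
\frac{T_m((1-C\ell^{-3/2})x)}{T_\nu(x)}
=\frac{\bar\Phi((1-C\ell^{-3/2})z)}{\bar\Phi(\sqrt{1-1/\ell}\,z)}
\{1+O(m^{-1/4})\}\le1-\frac1{10\ell}.
\]
Since $T_\nu(x)=\alpha$, the right side of \eqref{e:almost} is at most
$\alpha$ for large $m$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t:asym}}

Let $\psi$ be a target or the response \eqref{e:indiv}. In the latter case take
$f,\tau,\eta_0$ from the target $\bar Y_0$ and put
$\omega=\sigma_{Y*}\sqrt{1-1/n_0}$. Otherwise put $\omega=0$. Define
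\[
s^2=\sigma^2\{f^\top(F^\top F)^{-1}f+\tau^2\}+\omega^2,\qquad
\mathcal A=\{N\hat\lambda\ge(\log N)^2\}.
\]

\begin{lem}\label{l:norm}
Under the common hypotheses of Theorem~\ref{t:asym}, and along any sequence of
parameters and sample sizes, there is $\xi'\sim N(0,1)$ such that
\[
1_{\mathcal A}\,\sup_t\big|\Pi^0\{(\psi-\psi_*)/s\le t\}-\Phi(t-\xi')\big|
\to0\quad\text{in probability}.
\]
\end{lem}

\begin{proof}
Replace $X$ by $\Sigma_*^{-1/2}X$ and $Y$ by $(Y-a_*-\gamma_*^\top X)/\sigma$.
By equivariance of \eqref{e:post}, we may assume $\Sigma_*=I$, $\gamma_*=0$ and
$\sigma=1$. Then $|\kappa|<1$ and $\|\Omega_*\|\le2$. Orders of magnitude below
hold on $\mathcal A$, in the joint probability of the data and a draw from
$\Pi^0$.

We have $\Omega_*^{-1/2}W\Omega_*^{-1/2}/N\to I$. Lemma~\ref{l:U} and
\eqref{e:eig} give $\Delta=O(\log N/N)$; if $q=0$, then $\Delta=0$. Since
\begin{equation}\label{e:QA}
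\|Q^\top AW^{-1/2}\|^2\le e^\Delta-1,
\end{equation}
it follows that $\|Q^\top A\|=O(\sqrt{\log N})$ and
$\Omega_*^{-1/2}\Omega\,\Omega_*^{-1/2}\to I$.

Write $F=F_1R$ with $R=(F^\top F)^{1/2}$. As $A_X=F+\eta\kappa^\top$, on
$\mathcal A$ we have $\|R^{-1}\|=O(1/\log N)$. Therefore
\[
UM_X=F+O(\sqrt{\log N})=(F_1+o(1))R .
\]
So $U_1=U^\top F_1$ satisfies $UU_1=F_1+o(1)$, $U_1^\top U_1\to I$ and
$M_X=(U_1+o(1))R$. Using $M_Y=U^\top\eta+G_Y$, we get
\[
\gamma=R^{-1}\{F_1^\top\eta+U_1^\top G_Y+o(1)\}=o(1).
\]
Put $r=R^{-1}f$. For a target, \eqref{e:target} and \eqref{e:truth} now give
\[
\psi-\psi_*=(r^\top F_1^\top\eta-\tau\eta_0)+(r^\top U_1^\top G_Y+\tau g_Y)
+o(|r|+\tau).
\]
For the response \eqref{e:indiv}, the realized value obeys the same formula at
the true parameters, with a standard normal $\zeta_*$ that is independent of
all environment averages. The convergence of $\Omega$ gives
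$\sigma_Y/\sigma_{Y*}\to1$ and $\beta-\beta_*=o(\sigma_{Y*})$. Also
$X_{01}-\bar X_0=O(\sqrt{1-1/n_0})$. So the expansion gains the terms
$-\omega\zeta_*+\omega\zeta+o(\omega)$.

Set $\xi'=(r^\top F_1^\top\eta-\tau\eta_0-\omega\zeta_*)/s$, which is standard
normal given $(F,f)$. Given the data and $(U,\Omega)$, the variable
$r^\top U_1^\top G_Y+\tau g_Y+\omega\zeta$ is centered normal with variance
$s^2(1+o(1))$. The remainder is $o(s)$, and the lemma follows.
\end{proof}

\emph{Part (a).} Here constants may depend on the parameters. We have
$F^\top F/N\to\Sigma_B$ and $A_X^\top A_X/N\to\Sigma_B$. So with probability
tending to one, $\mathcal A$ holds, $s_{\min}(A_X)^2\ge c_1N$ and
$\|W+A^\top A\|\le CN$. Moreover $d_0\to0$ in probability.

For such data, the following hold outside a set of $\Pi^0$-probability
$e^{-c_1N}$. First, $\Delta$ is below a small constant by Lemma~\ref{l:U}, so
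\eqref{e:QA} gives $s_{\min}(U^\top A_X)^2\ge c_1N$. Second, $\|\Omega\|\le C$.
Indeed, $\|W_U\|\le CN$, and a standard Wishart matrix of fixed size with
$\nu+p$ degrees of freedom exceeds $(N/2)I$ except with exponentially small
probability. Now \eqref{e:jupper} and $j\le p^2$ give $J\le Ce^{-c_1N}$. Thus
$wJ\to0$.

By \eqref{e:int} and Lemma~\ref{l:norm}, the endpoints of $C_\alpha$ are
\begin{equation}\label{e:ends}
\psi_*+s\{\xi'\pm z_\alpha+o_\PP(1)\}.
\end{equation}
For a contrast, $Ns^2\to\sigma^2c^\top\Sigma_B^{-1}c$. Since $A_X=F+O_\PP(1)$,
\[
s\xi'=\sigma c^\top(F^\top F)^{-1}F^\top\eta
=c^\top(\hat\gamma-\gamma_*)+o_\PP(N^{-1/2}).
\]

\emph{Part (b).} Noncoverage implies both $\tail(\psi_*)<\alpha$ and
$(1-\alpha)wJ<\alpha$. By Lemma~\ref{l:key}(i) and \eqref{e:beta},
$J\ge c_1N^{-1/2}e^{-\nu\hat\lambda/2}$. So for large $N$ the second inequality
implies $\mathcal A$. On $\mathcal A$, Lemma~\ref{l:norm} gives
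$\tail(\psi_*)=2\bar\Phi(|\xi'|)+o_\PP(1)$. Along every sequence, the
probability of noncoverage is therefore at most $\alpha+o(1)$.
\hfill$\square$

\subsection*{Proof of Theorem \ref{t:sharp}}

Now $U$ is orthogonal, and $j$ and $\theta$ are invariant under left
multiplication by orthogonal matrices. Thus $J=j(L_0)$ and $\theta=\theta(L_0)$
with $L_0=A_X\Sigma_*^{-1/2}$.

\emph{Sufficiency.} For $w\ge w_\alpha$, Lemma~\ref{l:iso} gives
$(1-\alpha)wJ\ge\alpha\,\mathcal I(\theta)/\mathcal I(\alpha/2)$. If
$\psi_*\notin C_\alpha$, then \eqref{e:int} forces $\theta<\alpha/2$. Concavity
of $\mathcal I$ then gives $(1-\alpha)wJ\ge2\theta$. The vector in
Lemma~\ref{l:samp} satisfies
$v_b^\top\Omega_*v_b=1+\operatorname{Var}(b^\top V_{ei})\ge1$. By
\eqref{e:cond},
\[
\alpha>\tail(\psi_*)+2\theta\ge2\bar\Phi(|\xi|).
\]
The event $2\bar\Phi(|\xi|)<\alpha$ has probability $\alpha$.

\emph{Necessity.} Choose the means so that
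$L_0=\diag(R,\dots,R,0)+G_0$, where $R>0$ and $G_0$ is standard Gaussian. Let
$z$ be the $(p,p)$ entry of $G_0$. As $R\to\infty$, we have
$R^{1-p}\det(L_0+G)\to z+G_{pp}$, locally uniformly in $G$. Hence, almost
surely, $t_{pp}\to-z$ and $|t_{il}|\to\infty$ for all other entries.
Lemma~\ref{l:iso} and dominated convergence give $\limsup_RJ\le e^{-z^2/2}$.

If $w<w_\alpha$, then $\PP\{(1-\alpha)we^{-z^2/2}<\alpha\}>\alpha$. By Fatou's
lemma we can fix $R$ with $\PP\{(1-\alpha)wJ<\alpha\}>\alpha$. On this event
every interval $C_\alpha$ is bounded.

Let $u$ be the last column of $\Sigma_*^{-1/2}$. Then $(\E A_X)u=0$, so
$u^\top\mu_e$ is the same in all training environments. Replacing $\gamma_*$ by
$\gamma_*+tu$ and adjusting $a_*$ leaves the law of the training data
unchanged. As $t\to\infty$, the value $u^\top\gamma_*$ leaves every bounded
set. So for large $t$ the interval for $u^\top\gamma$ misses with probability
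greater than $\alpha$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t:pac}}

In the test environment, $Y\mid X=x\sim N(g_0(x),\sigma_{Y*}^2)$, where $g_0$
is affine with slope $\beta_*$. Write $\bar Y_0=g_0(\bar X_0)+\bar u$. Then
\[
g_0(x)-\bar Y_0-\hat\beta^\top(x-\bar X_0)
=-\bar u-(\hat\beta-\beta_*)^\top(x-\bar X_0).
\]
Given all covariates, standard Gaussian regression theory gives
\[
\frac{n_0\bar u^2+(\hat\beta-\beta_*)^\top W_{XX}(\hat\beta-\beta_*)}
{\sigma_{Y*}^2}\sim\chi^2_{p+1},\qquad
\frac{W_{YY}-\hat\beta^\top W_{XX}\hat\beta}{\sigma_{Y*}^2}\sim\chi^2_m .
\]
Each of the following three events fails with probability at most $\delta/3$.
The first is $\bar Y_0\in C_{\delta/3}$, by Theorem~\ref{t:main}
or~\ref{t:any}. The second is $\sigma_{Y*}\le\bar\sigma$. The third, by the
Cauchy--Schwarz inequality, is
\[
|g_0(x)-\bar Y_0-\hat\beta^\top(x-\bar X_0)|\le\sigma_{Y*}h(x)
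\quad\text{for all }x .
\]
On their intersection, $\hat C(x)$ contains
$g_0(x)+\sigma_{Y*}z_\alpha[-1,1]$ for every $x$.

Under the additional conditions, $s\to0$ for the target $\bar Y_0$. By
\eqref{e:ends}, $C_{\delta/3}$ shrinks to $g_0(\mu_0)$. Also
$\hat\beta\to\beta_*$, $\bar X_0\to\mu_0$, $\bar\sigma\to\sigma_{Y*}$ and
$h(x)\to0$ in probability. This proves the last assertion. \hfill$\square$

\section*{Supplement B: computational complements}

Let $d$ be the difference between $(\bar X,\bar Y)$ and its mean. The training
likelihood in \eqref{e:work} is proportional to
\[
(\det\Omega)^{-N/2}\exp\Big[-\tfrac12\operatorname{tr}\Omega^{-1}
\big\{W_U+(M-U^\top A)^\top(M-U^\top A)+Ndd^\top\big\}\Big].
\]
The density of $\bar X_0$ integrates to one against the flat prior on $\mu_0$.
Integrating $M$ and $d$ against Lebesgue measure contributes
$(\det\Omega)^{(p+1)/2}$. With \eqref{e:prior}, the remaining power of
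$\det\Omega$ is $-(\nu+2p+2)/2$, which gives \eqref{e:post}. Given $\Omega$, the
errors of the training and test averages remain independent and centered
normal, with covariances $\Omega/N$ and $\Omega/n_0$. This gives
\eqref{e:target}. Replacing $dL$ by $\sqrt{2\pi}\,w\,\mathcal H(dL)$ multiplies
the integral over $L$ by $w\,j(U^\top A_X\Sigma^{-1/2})$. So the posterior odds
of the boundary are $wJ$.

When $E=p+1$, the law of each target does not depend on $U$, and one may take
$U=I$. Independent draws from \eqref{e:post} and \eqref{e:target} then need no
Markov chain. Formula \eqref{e:area} gives a bounded unbiased Monte Carlo
estimator of $J$, the unit normal being the normalized cofactor matrix. The
interval follows from \eqref{e:int}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a single
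equation in a complete system of stochastic equations. \emph{Ann. Math.
Statist.} 20.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30.

Chamberlain, G. (2007). Decision theory applied to an instrumental variables
model. \emph{Econometrica} 75.

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many
instrumental variables. \emph{Econometrica} 72.

Chao, J.~C. and Phillips, P.~C.~B. (1998). Posterior distributions in limited
information analysis of the simultaneous equations model using the Jeffreys
prior. \emph{J. Econometrics} 87.

Chikuse, Y. (1990). The matrix angular central Gaussian distribution.
\emph{J. Multivariate Anal.} 33.

Cianchi, A., Fusco, N., Maggi, F. and Pratelli, A. (2011). On the isoperimetric
deficit in Gauss space. \emph{Amer. J. Math.} 133.

Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random
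matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach
Spaces}, vol.~1.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with
applications to structural and dynamic models. \emph{Econometrica} 65.

Fieller, E.~C. (1954). Some problems in interval estimation. \emph{J. R. Stat.
Soc. B} 16.

Garc\'ia Meixide, C. and R\'ios Insua, D. (2024). Generative Invariance.
arXiv:2402.15502.

Garc\'ia Meixide, C. and R\'ios Insua, D. (2025). Predictive posteriors under
hidden confounding. arXiv:2507.05170.

Giannone, D., Lenza, M. and Primiceri, G.~E. Bayesian inference in IV
regressions. Working paper.

Gleser, L.~J. and Hwang, J.~T. (1987). The nonexistence of $100(1-\alpha)\%$
confidence sets of finite expected diameter in errors-in-variables and related
models. \emph{Ann. Statist.} 15.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the
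asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in
linear instrumental variables regression. \emph{Econometrica} 80.

Kleibergen, F. (2004). Invariant Bayesian inference in regression models that
is robust against the Jeffreys--Lindley's paradox. \emph{J. Econometrics} 123.

Kleibergen, F. and Zivot, E. (2003). Bayesian and classical approaches to
instrumental variable regression. \emph{J. Econometrics} 114.

Koles\'ar, M. (2018). Minimum distance approach to inference with many
instruments. \emph{J. Econometrics} 204.

Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}.
Wiley.

M\"uller, U.~K. and Norets, A. (2016). Coverage inducing priors in nonstandard
inference problems. \emph{J. Amer. Statist. Assoc.} 111.

Peters, J., B\"uhlmann, P. and Meinshausen, N. (2016). Causal inference by
using invariant prediction: identification and confidence intervals.
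\emph{J. R. Stat. Soc. B} 78.

Rothenh\"ausler, D., B\"uhlmann, P. and Meinshausen, N. (2019). Causal Dantzig:
fast inference in linear structural equation models with hidden variables under
additive interventions. \emph{Ann. Statist.} 47.

Rothenh\"ausler, D., Meinshausen, N., B\"uhlmann, P. and Peters, J. (2021).
Anchor regression: heterogeneous data meet causality. \emph{J. R. Stat. Soc. B}
83.

Schweder, T. and Hjort, N.~L. (2016). \emph{Confidence, Likelihood,
Probability}. Cambridge University Press.

Sudakov, V.~N. and Tsirelson, B.~S. (1974). Extremal properties of half-spaces
for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI} 41.

\endgroup
\end{document}
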